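# Error Correction and Error Avalanches with Graded Feedback in Non-Binary Associative Memory

Claude

*Autonomous unpublished manuscript*

**Abstract**—In the non-binary associative memory of Kumar, Salavati and Shokrollahi, a constraint neuron reports only the sign of its violation $r$. We ask what happens to winner-take-all recall if it also conveys the size, by sending $\mathrm{sign}(r)|r|^a$ with $0<a\le1$. Let the network be an $(\alpha n,\beta d_p)$-expander with pattern degree $d_p$ and constraint degree $d_c$. We show that, up to an absolute constant, the worst case is decided by $\lambda=(1-\beta)d_c^{\,a}$.

If $\lambda\le1/64$, the network corrects any $\lfloor\alpha n/2\rfloor$ errors of arbitrary magnitudes. With graded steps, the number of updates is then only logarithmic in the magnitudes. If $\lambda\ge10^4$, and also $\beta\ge11/12$ and $(1-\beta)d_p\ge10^4$, we construct arbitrarily large expanders on which a *bounded* number of errors defeats unit-step recall. These errors have magnitude polynomial in $n$, and they start an avalanche that leaves a constant fraction of the neurons wrong forever. For $\beta>63/64$, sign feedback corrects the same errors on the same graphs.

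## I. INTRODUCTION

The Hopfield network [2] recalls patterns using binary neurons, and stores of the order of $n/\log n$ random patterns of length $n$ without error [3]. Soon after introducing it, Hopfield showed that its collective behavior survives when the hard threshold is replaced by a graded response [4]. It is tempting to conclude that the shape of the response matters little in associative memories.

Kumar, Salavati and Shokrollahi [1] obtained exponential capacity by storing the integer solutions of a sparse linear system. Their pattern neurons have many levels, but their constraint neurons use only three: a constraint reports that its input is too small, correct, or too large. In their winner-take-all algorithm, the pattern neuron with the strongest total feedback moves by one unit. They guarantee the correction of about $\beta/(1-\beta)$ errors of any magnitudes, where $\beta$ measures the expansion of the graph.

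Later work added a learning phase [5], and used overlapping clusters to correct a linear number of random errors [6]. Chaudhuri and Fiete [7] corrected a linear number of errors in a binary expander network. Mazumdar and Rawat [8] handled $n/\mathrm{polylog}\,n$ adversarial errors with the decoder of Jafarpour et al. [9]. That decoder, like the one in [10], uses the sizes of the violations and corrects a linear number of errors on good bounded-degree expanders. However, these decoders search for identical violations, or take medians and prune the estimate. They do not act on a plain sum of the feedback.

In this paper we keep the summing neurons of [1] and ask: *how much of the size of a violation can a constraint neuron safely report?* More information should help, and at first it does. Below a critical exponent, graded feedback corrects a linear number of errors (Theorem 2) and permits much faster recall (Theorem 3). Above it, the number of errors that expansion guarantees drops to a constant (Theorem 4). For linear feedback this constant has order $1/(1-\beta)$, the order of the guarantee in [1]. Under the side conditions given in the abstract, the critical exponent is
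$$a=\frac{\log\frac1{1-\beta}\pm O(1)}{\log d_c}.$$
The negative result concerns specially constructed graphs. We do not claim it for random ones.

Two lines of work outside associative memory are closely related. First, graded winner-take-all recall is an instance of incremental forward stagewise regression [11], a relative of matching pursuit. The classical exact recovery guarantees for such methods [12], [13] show that no index outside the true support is ever selected. Applied through the coherence of an expander, they cover $O(1/(1-\beta))$ errors. We allow such selections and bound how many distinct ones occur, however long the run.

Second, Guruswami, Manohar and Mosheiff [14], extending [15], proved that an expander nearly preserves the $\ell_{1+a}$ norm of sparse vectors, up to scaling, when $a<1$ and $\lambda$ is small. The parameter $\lambda$ is thus due to them. Their results concern norms of individual vectors, and they neither confine a greedy run nor show that one fails. The idea of confining a decoder to a slightly enlarged error set comes from expander codes [16], [17].

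## II. THE RECALL PROCESS WITH GRADED FEEDBACK

Let $H$ be an $m\times n$ matrix of zeros and ones, with $d_p$ ones per column and $d_c$ ones per row. We view it as a bipartite graph between $n$ pattern neurons and $m$ constraint neurons, and write $\mathcal N(\cdot)$ for neighborhoods. As in [1], the stored patterns are the solutions of $Hx=b$ in $\{0,\dots,S-1\}^n$.

*Definition 1:* Let $0<a\le1$. A *response of order $a$* is an odd nondecreasing function $f:\mathbb Z\to\mathbb R$ such that $f(1)=1$ and $f(x)/x^a$ is nonincreasing on the positive integers.

The main example is the *power response* $f_a(x)=\mathrm{sign}(x)|x|^a$. Saturated power responses also qualify, and the sign function has every order. Any response satisfies $1\le f(x)\le x^a$ for $x\ge1$. Since $f(x+1)\le(1+1/x)f(x)$ for $x\ge1$, it also satisfies
$$0\le f(x+1)-f(x)\le1\qquad\text{for all }x\in\mathbb Z.\tag{1}$$

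The network starts from a stored pattern plus integer noise, and repeats two steps.

- *Forward iteration:* Constraint neuron $i$ outputs $y_i=f\big(b_i-\sum_jH_{ij}x_j\big)$.
- *Backward iteration:* Pattern neuron $j$ computes $g_j=\frac1{d_p}\sum_iH_{ij}y_i$. If all $g_j$ vanish, the network stops. Otherwise one neuron with the largest $|g_j|$, the *winner*, adds $\mathrm{sign}(g_j)$ to its state.

For $f=\mathrm{sign}$ this is the winner-take-all algorithm of [1]. All our results hold for every way of breaking ties. As in the update rule of [1], moves are not clipped. Remarks 1 and 2 deal with the finite range of states.

Throughout, $d=d_p$ and $p=1+a$. We let $z$ be the current state minus the desired pattern, and put
$$r=Hz,\qquad G_j=\sum_{i\in\mathcal N(j)}f(r_i)=-d\,g_j,\qquad \mu=\mu(z)=\max_j|g_j|.$$
The winner has $|G_j|=d\mu$, and it subtracts $\mathrm{sign}(G_j)$ from $z_j$.

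## III. ANALYSIS OF THE GRADED ALGORITHM

### A. Expansion and Energy Properties

*Definition 2:* $H$ is an $(\alpha n,\beta d_p)$-*expander* if $|\mathcal N(P)|\ge\beta d_p|P|$ for every set $P$ of at most $\alpha n$ pattern neurons. We write $\varepsilon=1-\beta$.

We use the following standard existence result.

*Theorem 1 ([1, Thm. 1]; see also [18]):* Fix $d_p,d_c\ge3$ and $\beta<1-1/d_p$. There is an $\alpha>0$ such that a uniformly random bipartite graph with these degrees is an $(\alpha n,\beta d_p)$-expander with probability $1-o(1)$, as $n\to\infty$ with $d_c\mid nd_p$.

Let $w\ge0$ be a vector of weights on the pattern neurons. For each constraint $i$, call one neighbor of largest weight its *leader* and the others its *followers*. Let $\xi_i$ be the weight of the leader and $\rho_i$ the total weight of the followers. The next estimate is of the kind used in [14], [15].

*Lemma 1:* Let $H$ be an $(\alpha n,\beta d_p)$-expander, and let $w$ be supported on a set $T$ with $|T|\le\alpha n$. Put $\Delta=\min(d_c,|T|)$. For every $s\ge1$,
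$$(1-\varepsilon)d\|w\|_s^s\le\sum_i\xi_i^s\le d\|w\|_s^s,\qquad\sum_i\rho_i^s\le\varepsilon\Delta^{s-1}d\|w\|_s^s.$$

*Proof:* By expansion,
$$\sum_i\xi_i^s=\int_0^\infty\big|\mathcal N(\{j:w_j^s>y\})\big|\,dy\ge\beta d\|w\|_s^s .$$
The sum of $w_j^s$ over all edges is $d\|w\|_s^s$, so the follower edges contribute at most $\varepsilon d\|w\|_s^s$. Each $\rho_i$ has at most $\Delta$ nonzero terms, and Hölder's inequality gives the last bound. ∎

We measure progress by the *energy*
$$\mathcal E=\frac1d\sum_i\Phi(r_i),\qquad\Phi(x)=\sum_{l=1}^{|x|}\frac{f(l-1)+f(l)}2 .$$
For every integer $x$ we have $\Phi(x)-\Phi(x-1)=\frac12\big(f(x)+f(x-1)\big)$ and $|x|/2\le\Phi(x)\le xf(x)\le|x|^p$. In particular,
$$d\,\mathcal E\le\sum_ir_if(r_i)=\sum_jz_jG_j\le d\mu\|z\|_1.\tag{2}$$

*Lemma 2:* On any graph, a move lowers $\mathcal E$ by at least $\mu-\frac12$. On an $(\alpha n,\beta d_p)$-expander, if $z\ne0$ has at most $\alpha n$ nonzero entries, then $\|r\|_1\ge(1-2\varepsilon)d\|z\|_1$ and $\mu\ge1-2\varepsilon$.

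*Proof:* By symmetry, suppose that the winner has $G_j>0$. The energy drops by $\frac1{2d}\sum_{i\in\mathcal N(j)}\big(f(r_i)+f(r_i-1)\big)$, which is at least $\mu-\frac12$ by (1).

With weights $w_j=|z_j|$ we have $|r_i|\ge\xi_i-\rho_i$, so Lemma 1 with $s=1$ gives the bound on $\|r\|_1$. The bound on $\mu$ follows from (2), because $r_if(r_i)\ge|r_i|$. ∎

For $\beta>3/4$, therefore, the network cannot stall while the errors are few. It can fail only by spreading them to more than $\alpha n$ neurons.

### B. Error-Correction Capability

We rule out spreading in two steps. We first bound each neuron's error relative to the winning feedback, at the moment that is worst for that neuron. We then show that few correct neurons can ever win.

In both lemmas, $H$ is an $(\alpha n,\beta d_p)$-expander, $f$ has order $a$, and $T$ is a nonempty set of pattern neurons with
$$|T|\le\alpha n,\qquad\varepsilon\Delta^a\le\tfrac1{64},\qquad\text{where }\Delta=\min(d_c,|T|).\tag{3}$$

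Put $\varphi(x)=f(|x|)^{1/a}$. This function is nondecreasing in $|x|$, and $\varphi(x)/x$ is nonincreasing for $x\ge1$. Hence $\varphi(x+y)\le\varphi(x)+\varphi(y)$ for all integers $x,y$.

Given a finite nonempty family $\mathcal Z$ of nonzero noise vectors supported on $T$, define
$$w_j=\max_{z\in\mathcal Z}\frac{\varphi(z_j)}{\mu(z)^{1/a}},\qquad\rho_{ij}=\sum_{l\in\mathcal N(i)\setminus\{j\}}w_l .$$
The denominators are positive by Lemma 2. Subadditivity gives, for every $z\in\mathcal Z$ and every edge $ij$,
$$\varphi(r_i-z_j)\le\mu(z)^{1/a}\rho_{ij}.\tag{4}$$

*Lemma 3:* For every such family, $\|w\|_p^a\le\frac{16}7|T|^{a/p}$.

*Proof:* Let $\eta(\xi,\rho)=(\xi-\rho)^a$ if $\rho<\xi$, and $\eta(\xi,\rho)=-\rho^a$ otherwise.

Fix $j$ with $w_j>0$, and take a vector $z\in\mathcal Z$ attaining the maximum for $j$. By symmetry, assume $z_j>0$. For $i\in\mathcal N(j)$, (4) gives
$$f(r_i)\ge f(r_i-z_j)\ge-\mu\rho_{ij}^a .$$
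If $\rho_{ij}<w_j$, then (4) also gives $|r_i-z_j|<z_j$. In that case $r_i>0$ and
$$\varphi(r_i)\ge\varphi(z_j)-\varphi(r_i-z_j)\ge\mu^{1/a}(w_j-\rho_{ij}).$$
So in both cases $f(r_i)\ge\mu\,\eta(w_j,\rho_{ij})$. Since $G_j\le d\mu$, we obtain
$$\sum_{i\in\mathcal N(j)}\eta(w_j,\rho_{ij})\le d.\tag{5}$$
These inequalities involve only $w$, although they came from different members of $\mathcal Z$.

Multiply (5) by $w_j$, sum over $j$, and group the terms by constraint. A constraint with leader weight $\xi$ and follower weight $\rho$ contributes at least
$$\xi\,\eta(\xi,\rho)-\rho(\xi+\rho)^a\ \ge\ \tfrac12\xi^p-\tfrac72\rho^p.\tag{6}$$
To check (6), suppose first that $s=\rho/\xi<1$. The left side is then at least
$$\xi^p(1-2s-s^2)\ge\xi^p\big(\tfrac12-3s^2\big)\ge\tfrac12\xi^p-3\rho^p.$$
If instead $\rho\ge\xi$, the left side is at least $-3\rho^p\ge\frac12\xi^p-\frac72\rho^p$.

By Lemma 1 and (3), the contributions add up to at least $\big(\frac12-4\varepsilon\Delta^a\big)d\|w\|_p^p\ge\frac7{16}d\|w\|_p^p$. Therefore
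$$\tfrac7{16}\|w\|_p^p\le\|w\|_1\le|T|^{a/p}\|w\|_p .\qquad∎$$

Call $j\in T$ *recruitable* if it can be the winner for some noise vector $z$ that is supported on $T$ and has $z_j=0$.

*Lemma 4:* Fewer than $|T|/2$ neurons of $T$ are recruitable.

*Proof:* Let $R$ be the set of recruitable neurons, which we may assume nonempty. Let $\mathcal Z$ consist of one witnessing vector for each of them. For $j\in R$ and its witness, (4) gives
$$d\mu=|G_j|\le\mu\sum_{i\in\mathcal N(j)}\rho_{ij}^a .$$

Put $n_i=|\mathcal N(i)\cap T|$. For $j\in T\cap\mathcal N(i)$ we have $\rho_{ij}\le\xi_i+\rho_i$, and $\rho_{ij}=0$ if $n_i=1$. Summing over $j\in R$ and applying Hölder's inequality,
$$d|R|\le\sum_{i:\,n_i\ge2}n_i(\xi_i+\rho_i)^a\le\Big(\sum_{i:\,n_i\ge2}n_i^p\Big)^{1/p}\|\xi+\rho\|_p^a .$$
By expansion and (3),
$$\sum_{i:\,n_i\ge2}n_i^p\le2\Delta^a\sum_{i\in\mathcal N(T)}(n_i-1)\le2\varepsilon\Delta^ad|T|\le\frac{d|T|}{32}.$$
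By Lemma 1 and $p\le2$, we have $\|\xi+\rho\|_p\le\frac98d^{1/p}\|w\|_p$. Lemma 3 now yields
$$|R|\le\frac1{\sqrt{32}}\cdot\frac98\cdot\frac{16}7\,|T|<\frac{|T|}2 .\qquad∎$$

*Theorem 2:* Let $H$ be an $(\alpha n,\beta d_p)$-expander and $f$ a response of order $a$. Let $k\ge1$ be an integer with
$$2k\le\alpha n,\qquad(1-\beta)\min(d_c,2k)^a\le\tfrac1{64}.$$
Then the network corrects any noise with at most $k$ nonzero entries, and fewer than $2k$ neurons are ever in error. If the entries have magnitude at most $M$, it makes at most $7kM^{1+a}$ moves.

*Proof:* Consider the initially corrupted neurons together with all the winners so far. This set grows by at most one neuron per move. Suppose that it reaches size $2k$, and call it $T$ at that moment. Then $T$ satisfies (3). At least $k$ of its members were initially correct, and the first win of each shows that it is recruitable. This contradicts Lemma 4.

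Lemma 2 therefore applies throughout the run. While $z\ne0$ we have $\mu\ge\frac{31}{32}$, and each move lowers $\mathcal E$ by at least $\frac{15}{32}$. By Lemma 1 with $w_j=|z_j|$, the initial energy is at most
$$\frac1d\sum_i2(\xi_i^p+\rho_i^p)\le3kM^p.\tag{7}$$
Since $\mathcal E\ge0$, the network reaches $z=0$ within $7kM^p$ moves. ∎

*Remark 1:* Theorem 2 remains true if a neuron abstains from the competition whenever its move would leave $\{0,\dots,S-1\}$. Let $\mu$ then be the largest $|g_j|$ among the competitors. The proofs use only that the winner has $|G_j|=d\mu$, and that $\mathrm{sign}(z_j)G_j\le d\mu$ for all $j$. The latter still holds, because a move toward the stored pattern is never blocked.

### C. Recall Time

With sign feedback, $g_j$ takes finitely many values. Any fixed rule that computes the step from $g_j$ then has bounded steps, and needs $\Omega(kM)$ moves to remove $k$ errors of magnitude $M$. Graded feedback tells the winner how far it can go.

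*Theorem 3:* In the setting of Theorem 2, let $f=f_a$, and let the winner move by $\max\{1,\lfloor(|g_j|/4)^{1/a}\rfloor\}$ units in the direction of $g_j$. Then the noise is corrected in $O\big(12^{1/a}\,k\log(2M)\big)$ moves, with an absolute implied constant.

*Proof:* The first paragraph of the proof of Theorem 2 does not depend on the step size. So the support of $z$ always has fewer than $2k$ elements.

Put $\nu=(\mu/4)^{1/a}$ and let $s$ be the step. If $\mu\ge4$, then $\nu/2\le s\le\nu$. Since $|f_a(x)-f_a(y)|\le2|x-y|^a$, the energy drops by at least $s(\mu-2s^a)\ge s\mu/2$. If $\mu<4$, then $s=1>\nu$, and the energy drops by at least $\mu-\frac12$, where $\mu\ge\frac{31}{32}$. In both cases the drop is at least $\max\{\mu\nu/4,\ 15/32\}$.

Lemma 3 for the family $\{z\}$, with Hölder's inequality, gives $\|z\|_1\le2k(3\mu)^{1/a}=2k\,12^{1/a}\nu$. By (2), each move therefore removes at least a fraction $1/(8k\,12^{1/a})$ of the energy. By (7), the energy is at most $k$ after $\lceil8k\,12^{1/a}\ln(3M^p)\rceil$ moves. At most $3k$ moves can follow. ∎

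### D. Error Avalanches

We now return to unit steps, and show that the condition on $(1-\beta)d_c^a$ cannot be relaxed by more than a constant factor.

Expansion counts a constraint once, however many corrupted neurons it contains. A graded response, in contrast, amplifies a constraint containing $t$ equal errors by the factor $t^a$. A few crowded constraints per neuron can thus dominate the feedback at little cost in expansion. We arrange them along a tree, through which the errors spread.

In this subsection $f=f_a$, regarded as a function on $\mathbb R$. We use $(x+y)^a\le x^a+y^a$ for $x,y\ge0$, and $f(x+1)\le f(x)+2$ for real $x$. Fix positive integers $u,t$ such that
$$3u+2\le\frac d{12},\qquad ut^a\ge212\,d,\tag{8}$$
and
$$\text{either}\quad2t=d_c,\quad\text{or}\quad2t<d_c\ \text{ and }\ t^a<d/4.\tag{9}$$

*The two base graphs.* Let $Q$ be a large multiple of $d_c$. Take $Q$ paths with 24 vertices each, called *segments*. For $2\le l\le Q$, join the first vertex of segment $l$ to the last vertex of segment $\lfloor l/2\rfloor$. This gives a tree $\Gamma$, which we root at the first vertex of segment 1. Its degrees are at most three, and only the last vertex of a segment can have degree three. Color each vertex $v$ with $\chi(v)=\pm1$ according to the parity of its position in its segment. The coloring is proper, and each class has $12Q$ vertices.

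Let $D=\lceil2d/3\rceil$. By Theorem 1 there is a $D$-regular bipartite graph $B$ between the two color classes in which every set $X_+$ of at most $\alpha_1Q$ positive vertices has at least $(D-2)|X_+|$ neighbors. Here $\alpha_1>0$ does not depend on $Q$. A vertex set $X=X_+\cup X_-$ of size at most $\alpha_1Q$ then spans at most
$$D|X_+|-\big((D-2)|X_+|-|X_-|\big)\le2|X|\tag{10}$$
edges of $B$.

*The core.* Each vertex $v$ receives a *group* of $t$ pattern neurons $(v,1),\dots,(v,t)$. These are the *core neurons*. They have three kinds of constraints.

- For each edge $vv'$ of $\Gamma$, there are $u$ *strong* constraints, each joined to all $2t$ neurons of the two groups.
- For each edge $vv'$ of $B$ and each $\ell$, one *weak* constraint is joined to $(v,\ell)$ and $(v',\ell)$.
- Each $(v,\ell)$ has $\kappa_v=d-D-u\deg_\Gamma(v)$ *private* constraints.

Every core neuron has degree $d$, and (8) gives $d/4\le\kappa_v\le d/3$.

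*The padding.* We must still raise all constraint degrees to $d_c$. Because $d_c\mid Q$, the number of missing edges is $d_cL$ for an integer $L=\Theta(Q)$. By Theorem 1, take a graph $H_0$ with degrees $d,d_c$ and with $dd_cL$ constraints, in which all sets up to a fixed fraction of the pattern neurons expand by the factor $d-2$.

Greedily select $L$ constraints of $H_0$ with disjoint neighborhoods. This is possible because each choice excludes at most $dd_c$ constraints. Delete them, and use each of their $d_cL$ neighbors to supply one missing edge. We call the pattern neurons of $H_0$ *padding neurons*.

The resulting graph $H$ has degrees $d,d_c$ and $n=\Theta(Q)$ pattern neurons. Consider a set $P$ with core part $P_1$ and padding part $P_0$, whose size is at most a small enough constant times $n$. Applying (10) for each $\ell$ shows that $P_1$ has at least $(d-3u-2)|P_1|$ weak or private neighbors. The set $P_0$ has at least $(d-3)|P_0|$ neighbors among the remaining constraints of $H_0$. Hence
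$$H\text{ is an }(\alpha n,\ d-3u-2)\text{-expander, with }\alpha>0\text{ independent of }Q.\tag{11}$$

*The noise.* Give the noise $\chi(v)M$ to every neuron $(v,\ell)$ with $v$ in the first $J$ segments, and no noise to any other neuron. During the run, write
$$q_{v\ell}=\chi(v)z_{(v,\ell)},\qquad\sigma_v=\sum_\ell q_{v\ell},\qquad F_{v\ell}=\chi(v)G_{(v,\ell)}.$$
As long as the padding neurons are correct,
$$F_{v\ell}=u\sum_{v'\sim_\Gamma v}f(\sigma_v-\sigma_{v'})+\sum_{v'\sim_Bv}f(q_{v\ell}-q_{v'\ell})+\kappa_vf(q_{v\ell}).\tag{12}$$
A core winner *lowers* its value $q_{v\ell}$ if $F_{v\ell}>0$, and *raises* it if $F_{v\ell}<0$.

*Lemma 5:* At all times, the padding neurons are correct, $0\le q_{v\ell}\le M$, and the values within a group differ by at most one. A neuron is lowered only if it has the largest value in its group, and raised only if it has the smallest.

*Proof:* Suppose that the first sentence holds before some move, so that $q\not\equiv0$. The largest value in group $v$ is $\lceil\sigma_v/t\rceil$. A group with the largest sum therefore contains a neuron with the largest value $W\ge1$ in the whole core. For that neuron every term of (12) is nonnegative, so $d\mu\ge(d/4)W^a$.

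A padding neuron has at most one violated constraint. The violation is at most $W$ in magnitude if that constraint is weak or private. It is at most $tW$ if the constraint is strong, which is possible only when $2t<d_c$. By (8) and (9), a padding neuron has $|G_j|<(d/4)W^a$, so it does not win.

Next suppose that $q_{v\ell}=q_{v\ell'}+1$. Then $q_{v\ell}-q_{v'\ell}\ge q_{v\ell'}-q_{v'\ell'}$ for every $v'$. The strong terms of the two neurons agree, and the private term is strictly larger for $\ell$. Thus $F_{v\ell}>F_{v\ell'}$. A lowered winner maximizes $F$ and a raised winner minimizes it. This proves the second sentence, and shows that the values in a group stay within one of each other.

Finally, if a neuron of value 0 were lowered, its whole group would have value 0. Then (12) would give $F_{v\ell}\le0$, a contradiction. In the same way, a neuron of value $M$ is never raised. ∎

In particular, the weak and private terms of (12) always add up to at most $d\,q_{v\ell}^a$.

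The next lemma shows that the errors advance along the tree. Its proof uses a barrier, as in the usual comparison argument for a discrete Laplacian.

*Lemma 6:* Let $U$ be the vertex set of a subtree of $\Gamma$ containing segment 1, and let $U^+$ consist of $U$ and its children. Let $A\ge8d/u$. If at some time $\sigma_v^a\ge64A$ for all $v\in U$, then at that time or a later one, $\sigma_v^a\ge A/8$ for all $v\in U^+$.

*Proof:* Put $\theta=\frac32uA\ge12d$. By Lemma 2, each move with $d\mu>\theta$ lowers the energy by more than one. So there is a first time $\tau$, from the given time on, at which $d\mu\le\theta$. Until then, a neuron is lowered only if $F_{v\ell}>\theta$.

*Vertices of $U$.* Since $q_{v\ell}\le\sigma_v/t+1$ and $d/t^a\le u$,
$$F_{v\ell}\le3u\sigma_v^a+d\big(\sigma_v^a/t^a+1\big)\le4u\sigma_v^a+uA/8.$$
Before $\tau$, the sum $\sigma_v$ can thus decrease only when $\sigma_v^a>\frac{11}{32}A$. After such a move, $\sigma_v^a\ge\frac{11}{32}A-1\ge A/8$. This proves the claim for $v\in U$ at time $\tau$.

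*A barrier behind a new vertex.* Let $v_0\in U^+\setminus U$, and let $v_1,v_2,\dots$ be its successive ancestors, all of which lie in $U$. Let $e\ge1$ be the least index for which $v_e$ is the last vertex of a segment. Then $v_1,\dots,v_{e+23}$ exist, and only $v_e$ among them can have degree three. Define
$$(c_1,\dots,c_{s+1})=\begin{cases}(2,1,0,-1,-2),&e\ge5,\\[2pt](\underbrace{2,\dots,2}_{e},\,9,8,\dots,-8,-9,\,\underbrace{-2,\dots,-2}_{e}),&e\le4.\end{cases}$$
In both cases $s+1\le e+23$. Set
$$\psi(v_i)=A^{1/a}\sum_{l\le i}f^{-1}(c_l)\qquad(0\le i\le s+1),$$
and $\psi=0$ at all other vertices.

The sequence $c$ is antisymmetric and its first half is nonnegative. Hence $\psi\ge0$ and $\psi(v_0)=\psi(v_{s+1})=0$. The positive $c_l$ add up to at most 53, so $\psi^a\le53A$ everywhere. Moreover,
$$\sum_{v'\sim_\Gamma v_i}f\big(\psi(v_i)-\psi(v')\big)\le A\qquad(1\le i\le s).\tag{13}$$
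Indeed, the two neighbors on the path contribute $(c_i-c_{i+1})A\le A$. A third neighbor can occur only when $i=e\le4$. It then contributes $\psi(v_e)^a\le2eA\le8A$, while the path contributes $-7A$.

We claim that $\sigma\ge\psi$ up to time $\tau$. This holds at the start. It could first fail only through the lowering of a neuron in a group $v=v_i$ with $1\le i\le s$ and $\sigma_v<\psi(v)+1$. Just before that move,
$$\sigma_v-\sigma_{v'}\le\psi(v)-\psi(v')+1\ \text{ for all }v',\qquad q_{v\ell}\le\lceil\sigma_v/t\rceil\le\psi(v)/t+1.$$
By (12), (13) and (8),
$$F_{v\ell}\le uA+6u+\frac{53\,dA}{t^a}+d\le\frac54uA+2d\le\theta .$$
So that neuron is not lowered, and the claim follows.

*The new vertex.* At time $\tau$ we have $\sigma_{v_1}^a\ge\psi(v_1)^a=2A$. If $\sigma_{v_0}\ge\sigma_{v_1}$, we are done. Otherwise choose $\ell$ with $q_{v_0\ell}\le\sigma_{v_0}/t$. Bounding in turn the parent term of (12), the child terms and the remaining terms gives
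$$-\tfrac32uA\le F_{v_0\ell}\le-u\big(\sigma_{v_1}^a-\sigma_{v_0}^a\big)+2u\sigma_{v_0}^a+u\sigma_{v_0}^a\le-2uA+4u\sigma_{v_0}^a .$$
Hence $\sigma_{v_0}^a\ge A/8$. The time $\tau$ is the same for every $v_0$. ∎

Once the errors cover the core, they are trapped.

*Lemma 7:* If at some time $q_{v\ell}\ge1$ for all core neurons, then at every later time at most one core neuron is correct.

*Proof:* Suppose that all values are at least 1, and that a neuron $(v,\ell)$ of value 1 is lowered. By Lemma 5 its whole group has value 1. Its strong and weak terms in (12) are then nonpositive, so before the move $d\mu=F_{v\ell}\le\kappa_v\le d/3$.

After the move, each of its $d-\kappa_v$ strong and weak constraints contributes at most $-1$, and its private constraints contribute 0. So $F_{v\ell}\le-2d/3$. Any other pattern neuron shares at most $3u$ constraints with $(v,\ell)$, and by (1) it now has $|G_j|\le d/3+3u<2d/3$. The next move therefore restores $q_{v\ell}=1$. ∎

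*Theorem 4:* Let $f=f_a$ with $0<a\le1$. Suppose that $\varepsilon=1-\beta\le1/12$ and $\varepsilon d_c^a\ge10^4$. Assume one of the following:

1. $\varepsilon d_p\ge10^4$, in which case put $t=\lceil(2000/\varepsilon)^{1/a}\rceil$;
2. $\varepsilon d_p\ge5$ and $d_c$ is even, in which case put $t=d_c/2$.

Then there are $\alpha,\delta>0$, independent of $n$, and arbitrarily large $(\alpha n,\beta d_p)$-expanders with degrees $d_p,d_c$ on which the following happens. For some noise with $24t$ nonzero entries, each of magnitude at most $n^{216/a}$, the unit-step network never recalls the pattern. From some time on, at least $\delta n$ pattern neurons are wrong at every step, however ties are broken.

*Proof:* Let $u=\lfloor(\varepsilon d-2)/3\rfloor\ge1$. Then $3u+2\le\varepsilon d\le8u$. In both cases $\varepsilon t^a\ge2000$, so (8) holds. In case 2, (9) is immediate. In case 1 it follows from
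$$(2t)^a\le8000/\varepsilon<d_c^a,\qquad t^a\le2000/\varepsilon+1\le d/5+1<d/4 .$$
By (11), the graph constructed above is an $(\alpha n,\beta d_p)$-expander.

Every vertex of $\Gamma$ is within distance $K=24\lceil\log_2(Q/J)\rceil$ of the first $J$ segments. Take any integer $M\ge t\cdot512^{K/a}$. Apply Lemma 6 successively with $A=8\cdot512^{K-i}\,t^a$ for $i=1,\dots,K$. These values are at least $8d/u$ by (8), and each conclusion supplies the next hypothesis.

We reach a time at which $\sigma_v\ge t$ for every $v$. By Lemma 5, all values $q_{v\ell}$ are then at least 1. By Lemma 7, at least $24Qt-1=\Theta(n)$ neurons are wrong from then on. The network has not visited $z=0$ earlier, since it would have stopped there.

Finally take $J=1$. The noise has $24t$ nonzero entries, and we may choose $M\le2t(2Q)^{216/a}\le n^{216/a}$. ∎

*Remark 2:* The failure needs neither states outside the allowed range nor a small memory. Take $S=4M$. By Lemma 5, the run from any pattern with entries in $\{M,\dots,3M-1\}$ stays within $\{0,\dots,S-1\}$. The pigeonhole argument of [1] gives a vector $b$ with at least $(2M)^{n-m}/d_c^m$ such patterns. If $d_c>d_p$, this number is at least exponential in $n$.

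*Remark 3:* Polynomial magnitudes are necessary. For $\beta>3/4$ and any response of order $a$, the network corrects $k$ errors of magnitude at most $M$ whenever $4d_c^akM^{1+a}+1\le\alpha n$. Indeed, the initial energy is at most $d_c^akM^p$ by Hölder's inequality. While the support has at most $\alpha n$ elements, Lemma 2 shows that each move lowers the energy by a fixed amount and that $\|z\|_1\le4\mathcal E\le\alpha n-1$. So the next move keeps the support within $\alpha n$.

In the other direction, for a large fixed $M$, take $J=\lceil2Q(t/M)^{a/216}\rceil$ in the proof of Theorem 4. This gives failure with $O(nM^{-a/216})$ errors. In that regime, the guaranteed fraction of errors therefore decays polynomially in their magnitude.

### E. Choice of Parameters

The results give the following rules for choosing the response, in terms of $\lambda=(1-\beta)d_c^a$.

- If $\lambda\le1/64$, every expander corrects $\lfloor\alpha n/2\rfloor$ errors of arbitrary magnitudes.
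- Suppose that $\lambda\ge10^4$, $\varepsilon\le1/12$, $\varepsilon d_p\ge10^4$, and $\alpha$ is small enough. Let $k^*$ be the largest number of errors that the response $f_a$ corrects, regardless of magnitudes, on all sufficiently large expanders with these parameters. Theorems 2 and 4 give
$$\Big\lfloor\frac12\Big(\frac1{64\,\varepsilon}\Big)^{1/a}\Big\rfloor\le k^*\le25\Big(\frac{2000}\varepsilon\Big)^{1/a}.$$
- The sign function has every order, so Theorem 2 covers it whenever $\varepsilon<1/64$. For such $\varepsilon$ and large $n$, the original network of [1] corrects the very noise that defeats the graded network in Theorem 4.
- For random graphs, Theorem 1 allows $\varepsilon=2/d_p$, so it suffices that $d_c^a\le d_p/128$. At any fixed ratio $m/n$, every exponent $a<1$ is thus safe once the degrees are large enough constants.

## IV. CONCLUDING REMARKS

Compressing the constraint outputs, as is done in [1], protects winner-take-all recall against large errors. A response that grows slowly enough keeps this protection and speeds up recall. A response that grows faster can turn a bounded number of errors into a linear number.

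We have not optimized the constants. The range $1/64<\lambda<10^4$ is not settled, and our linear guarantee for arbitrary magnitudes does not reach degrees as small as those simulated in [1]. The graphs of Theorem 4 contain many short cycles. Whether linear feedback on a *random* graph with $m<n$ corrects a constant fraction of errors of arbitrary magnitudes remains open.
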